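# Universal Variance Reduction: The Complexity of Summing Smooth and Non-smooth Losses with Unknown Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single convex function, a line search attains the optimal rate without being told whether the function is smooth, Hölder smooth or non-smooth. We settle the corresponding question for a sum of $n$ convex functions that are queried one at a time. Every component may have its own, arbitrary, modulus of smoothness. From these moduli we define two explicit numbers, $Q$ and $H$. The randomized oracle complexity is $\Theta(Q)$ when the moduli are known and $\Theta(Q+nH)$ when they are not, up to absolute constants and an additive $O(n\log n)$. One method attains the second bound for all choices of moduli. It needs only the target accuracy and a rough guess of the distance to a solution, and it allows a non-smooth regularizer and an unbounded domain. The lower bound holds even if the moduli are given and only their order is hidden. For Lipschitz losses on which importance sampling needs $Z^2$ queries, the worst-case complexity with unknown constants is $\Theta(Z^2+nZ^{2/3})$.

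## 1 Introduction

The fastest methods for large finite sums use the smoothness constants of the components twice: to set the step size, and to decide how often each component is sampled. These constants are often unavailable. For this reason Chauhan, Sharma and Dahiya [6] equipped their biased variance reduction methods, the SAAGs, with a line search on the sampled mini-batch. Their analysis does not cover that line search. It also requires smooth losses, which excludes the hinge loss listed among their motivating examples.

This paper studies the question behind their proposal. If nothing is known about the smoothness of the losses, how many queries does the best possible method need?

### 1.1 Optimization Problem

For $n\ge2$ we consider

$$\min_{w\in\mathbb R^d}\Big\{F(w)=\sum_{i=1}^n f_i(w)+g(w)\Big\}.\tag{1}$$

Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and the usual factor $1/n$ is absorbed into it. The regularizer $g$ is proper, closed and convex, and its values and proximal map are available. We start at $w_0\in\operatorname{dom}g$. Some minimizer $w^*$ satisfies $\|w^*-w_0\|\le R$, and the goal is a point $w$ with $F(w)-F^*\le\varepsilon$.

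A *query* is a pair $(i,w)$ with $w\in\operatorname{dom}g$. It returns $f_i(w)$ and a subgradient $f_i'(w)$.

A *modulus* is a concave nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$. We say that $f_i$ has modulus $\sigma_i$ if

$$\|s-s'\|\le\sigma_i(\|w-w'\|)\qquad\text{for all }w,w',\ s\in\partial f_i(w),\ s'\in\partial f_i(w').\tag{2}$$

Examples are smooth losses ($\sigma_i(t)=L_it$), Lipschitz losses ($\sigma_i$ constant), Hölder smooth losses ($\sigma_i(t)=L_it^{\nu_i}$), and sums and minima of these moduli. Different components may be of different types.

### 1.2 Solution Techniques for Optimization Problem

Nesterov's universal method [23] adapts to unknown Hölder smoothness by backtracking, but each of its steps queries all $n$ components. Variance reduction methods such as SAG [26], SVRG [16], SAGA [8] and Katyusha [1] need fewer queries on smooth problems.

Known constants allow further savings through non-uniform sampling. For Lipschitz components, the stochastic subgradient method then depends only on the sum of the constants [31]. For smooth components and a $\mu$-strongly convex sum, Jin, Sidford and Tian [15] obtain $\widetilde O(n+\sum_i\sqrt{L_i/\mu})$ queries.

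Rodomanov, Jiang and Stich [25] give a universal accelerated SVRG method. It requires the diameter of the domain, and its guarantee corresponds to querying all components equally often. This can lose a factor of order $n$.

### 1.3 Research Contributions

In Section 2.1 we attach to each component a *load* $\Phi_i(q)$. It measures the share of the error budget that the component uses up when it receives $q$ queries. The number $Q$ is the least total number of queries for which the loads add up to at most one. The number $H$ is the least number $T$ of passes for which the loads $\Phi_i(T)$, capped at one, add up to at most $T$.

(a) We give a method, UVR (Universal Variance Reduction), that uses $O(Q+nH+n\log n)$ queries on every problem (1) without knowing any modulus (Theorem 1).

(b) We prove that every randomized method needs $\Omega(Q+nH)$ queries, for every list of moduli for which this exceeds a constant number of passes (Theorem 2).

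(c) With known moduli, both bounds hold without the term $nH$. Thus not knowing the moduli adds $\Theta(H)$ passes over the data to the bound.

(d) For non-smooth losses the extra cost is collective. There are problems in which each component alone needs $O(1)$ queries and $Q=O(n)$, yet $\Theta(n^{5/4})$ queries are needed when the constants are unknown (Section 6).

## 2 Notations and Related Work

### 2.1 Notations

A *minorant* of a function is an affine function below it. The tangent returned by the query $(i,w)$ is the minorant $\ell_i[w]=f_i(w)+\langle f_i'(w),\cdot-w\rangle$. We write $\operatorname{Prox}_{\eta g}(y)$ for the minimizer of $g+\|\cdot-y\|^2/(2\eta)$. The symbols $O,\Omega,\Theta,\asymp$ hide absolute constants only.

For $L>0$ let

$$J_i(L)=\sup\{\sigma_i(t):t\ge0,\ \sigma_i(t)>Lt\}\in[0,\infty],\qquad\sup\emptyset=0 .$$

This is the largest change of subgradient that $L$-smoothness cannot explain. The load is

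$$\Phi_i(q)=\frac{R^2}{\varepsilon^2q}\,J_i\Big(\frac{\varepsilon q^2}{R^2}\Big)^2 .\tag{3}$$

Both $J_i$ and $\Phi_i$ are nonincreasing. Since $\sigma_i(t)\le\sigma_i(1)\max\{1,t\}$, we have $\Phi_i(q)\to0$ as $q\to\infty$. Define

$$Q=\inf\Big\{\sum_iq_i:\ q_i\ge1,\ \sum_i\Phi_i(q_i)\le1\Big\},\qquad H=\inf\Big\{T\ge1:\ \sum_i\min\{1,\Phi_i(T)\}\le T\Big\}.\tag{4}$$

### 2.2 Related Work

A line search on the sampled component was proposed for SAG [26], and the survey [11] notes that it has no theory. A similar rule can fail for SVRG [10]. Adaptive step sizes with guarantees were developed in [10, 14, 19, 25]. The closest of these works is [25]. In our notation, its guarantee amounts to $nT_u$ queries, where $T_u$ is the least $T\ge1$ with $\sum_i\Phi_i(T)\le1$. By (4), $Q+nH\le2nT_u$ always holds.

Sampling distributions have been learned with online and bandit algorithms [2, 22, 30]. Sums of terms with different Hölder exponents were studied with full gradients in [12]. Separate oracle counts are obtained by sliding in [24], with known constants, and in [29], without them, for two terms. The price of not knowing global constants in stochastic optimization is studied in [3]. Tight bounds for smooth or Lipschitz components with equal constants are due to Woodworth and Srebro [28]. We know of no published matching bounds for arbitrary moduli, whether known or unknown.

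We borrow several ideas:

- The outer loop is an accelerated inexact proximal point method [18, 21]. As in [4], the aim is to avoid a logarithmic overhead.
- The treatment of non-smoothness as inexactness, and the tolerance in our test, come from [9, 23].
- The inner loop keeps a table of minorants as in MISO [20], updates it as in SAGA [8], pulls queries toward a snap point as in Katyusha [1], and uses dual averaging as in [27].
- Extra weight on the latest gradient appears in [6, 17].
- Increasing the weight of violators goes back to Clarkson [7], and our count of step size changes follows [5].
- The hard instances combine the smoothed maxima of [13] with the hidden chains of [28].

## 3 A Variance Reduced Pass with Component-wise Snap Points

Given $y$ and $\eta>0$, the inner routine approximately minimizes

$$P(w)=\sum_if_i(w)+\tilde g(w),\qquad\tilde g(w)=g(w)+\frac{\|w-y\|^2}{2\eta}.$$

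It returns a point and a minorant of every $f_i$, so its duality gap can be computed. It also reports how rough each component looked.

The routine receives powers of two $m_i\ge1$ with $\sum_im_i\le4n$. Component $i$ is queried $O(m_i)$ times on average. Let $N$ be the least power of two with $N\ge8n$, and put

$$\kappa=30000,\qquad B=(\kappa N)^2,\qquad K=50\kappa N,\qquad N_i=N/m_i .$$

*Block* $j\ge0$ of component $i$ consists of the iterations $jN_i<k\le(j+1)N_i$. Each component renews its snap point $\tilde w_i$ at the end of each of its own blocks. Put

$$\alpha_k=2k-1,\qquad b_{ik}=N_i\max\{k,N_i\},\qquad p_{ik}=\frac{\alpha_k}{b_{ik}},\qquad\theta_{ik}=\begin{cases}2,&k\le N_i,\\1,&k>N_i.\end{cases}$$

Then $p_{ik}\le2m_i/N$, so $\sum_ip_{ik}\le1$.

The *defect* of a minorant $\ell$ of $f_i$ at a queried point $w$ is

$$\operatorname{def}_i(\ell,w)=\max\Big\{0,\ \frac{\eta}{m_i^2}\|\nabla\ell-f_i'(w)\|^2-\big(f_i(w)-\ell(w)\big)\Big\}.$$

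Whenever $f_i$ is queried at a point $w$ during block $j$, including the query that closes the block, one defect is recorded. It is $\operatorname{def}_i(\ell_i^0,w)$ if $j=0$, and $\operatorname{def}_i(\ell_i[w],\tilde w_i)$ if $j\ge1$.

**Algorithm 1 (Pass)**

**Inputs:** $y$, $\eta$, the $m_i$, and minorants $\ell_i^0$ of the $f_i$.

**Initialize:** $\ell_i=\ell_i^0$ and $M_i=B\ell_i^0$.

For $k=1,\dots,K$:

1. For every $i$, set $M_i\leftarrow M_i+\alpha_k\big(\theta_{ik}\ell_i-(\theta_{ik}-1)\ell_i^0\big)$.
2. Set $u_k=\operatorname{Prox}_{\eta g}\big(y-\frac{\eta}{B+k^2}\sum_i\nabla M_i\big)$ and $\bar w_k=k^{-2}\sum_{l\le k}\alpha_lu_l$.
3. Draw at most one index, choosing $i$ with probability $p_{ik}$. If $i$ is drawn in its block $j$, query $f_i$ at $(j\tilde w_i+12u_k)/(j+12)$ and call the tangent $\ell'$. Set $M_i\leftarrow M_i+\theta_{ik}b_{ik}(\ell'-\ell_i)$, then $\ell_i\leftarrow\ell'$.
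4. For every $i$ whose block ends at $k$, query $f_i$ at $\bar w_k$. Then set $\tilde w_i=\bar w_k$ and $\hat\ell_i=(M_i-b_{ik}\ell_i)/(B+k^2-b_{ik})$, and also record $\operatorname{def}_i(\hat\ell_i,\tilde w_i)$.

**Output:** $x^+=\bar w_K$, the functions $\bar\ell_i=M_i/(B+K^2)$, and the largest defect $\delta_i$ recorded for each $i$.

In block $0$ the query point is $u_k$, so no snap point is needed there. A pass makes $O(n)$ queries and proximal steps and stores $O(n)$ vectors. Line 1 can be applied lazily, since between queries to $f_i$ only the sum of the $M_i$ is used.

## 4 The UVR Algorithm

UVR runs Algorithm 1 once per epoch. It accepts the result if the duality gap is small compared with the gain in dual value. The step size is doubled after an acceptance and halved after a rejection. After each pass, one unit of *credit* is divided among the components according to their observed roughness. The credits determine the next sampling rates.

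For a minorant $\Lambda$ of $F$, the dual value in the current epoch is

$$D(\Lambda)=\min_w\Big\{\Lambda(w)+\frac{\|w-y\|^2}{2\eta}\Big\}=\Lambda(y)-\frac\eta2\|\nabla\Lambda\|^2 .$$

**Algorithm 2 (UVR)**

**Inputs:** $w_0$, $\varepsilon$, and any guess $R_0>0$.

**Initialize:** $x=z=w_0$, $A=0$, $\eta=R_0^2/\varepsilon$, $c_i=0$, $\ell_i^0=\ell_i[w_0]$ and $\gamma=1/100$.

For $s=1,2,\dots$:

1. Let $a>0$ solve $a^2=\eta(A+a)$. Set $A^+=A+a$, $y=(Ax+az)/A^+$ and $\zeta=\varepsilon a/(4A^+)$.
2. Compute minorants as follows.
   - Option I ($A=0$): set $\bar\ell_i=\ell_i^0$.
   - Option II ($A>0$): let $m_i$ be the least power of two with $m_i\ge1+nc_i/s$, and run Algorithm 1. Set $c_i\leftarrow c_i+m_i\delta_i/\sum_jm_j\delta_j$, where $0/0=0$.
3. Set $u=\operatorname{Prox}_{\eta g}(y-\eta\sum_i\nabla\bar\ell_i)$, $v^+=(y-u)/\eta$ and $\Lambda^+=\sum_i\bar\ell_i(u)+g(u)+\langle v^+,\cdot-u\rangle$. In Option I, set $x^+=u$.
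4. Let $\mathrm{gap}=P(x^+)-D(\Lambda^+)$. Accept if
   - Option I: $\mathrm{gap}\le\frac\eta8\|v^+\|^2+\zeta$;
   - Option II: $\mathrm{gap}\le\frac\gamma2\big(D(\Lambda^+)-D(\Lambda)\big)+\zeta$.
5. On rejection, halve $\eta$.
6. On acceptance, set $z\leftarrow z-av^+$ in Option I and $z\leftarrow z-a\big(v^++\gamma(v^+-v)\big)$ in Option II. Replace $(x,A,\Lambda,v,\ell_i^0)$ by $(x^+,A^+,\Lambda^+,v^+,\bar\ell_i)$, and double $\eta$.

Since $\sum_ic_i\le s$, the requirement $\sum_im_i\le4n$ holds. All queries lie in $\operatorname{dom}g$.

The update of $z$ gives extra weight to the latest slope. This bias pays for an error proportional to the dual gain, which is why one pass per epoch suffices.

## 5 Analysis

**Theorem 1 (upper bound).** *There is an absolute constant $C$ with the following property. Run UVR on a problem (1) whose components have moduli $\sigma_1,\dots,\sigma_n$. Let $S^*$ be the first epoch after which $A\ge R^2/\varepsilon$. From then on $F(x)-F^*\le\varepsilon$, and*

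$$\Pr(S^*>S)\le e^{-S/50}\qquad\text{for all integers }S\ge C\Big(\frac Qn+H+\log n+\Big|\log\frac{R_0}R\Big|\Big).$$

*In particular, the expected number of queries up to epoch $S^*$ is*

$$O\big(Q+nH+n\log n+n|\log(R_0/R)|\big).$$

*If the moduli and $R$ are known, a fixed choice of the $m_i$ gives the same bounds without $H$.*

**Theorem 2 (lower bound).** *Fix $R$, $\varepsilon$ and any moduli $\sigma_1,\dots,\sigma_n$ with $Q+nH\ge2048n$. Let $d$ be sufficiently large, let $w_0=0$, and let $g$ be the indicator of the ball of radius $R$. For every randomized method that makes at most $10^{-6}(Q+nH)$ queries, there are convex functions with the moduli $\sigma_1,\dots,\sigma_n$, in some order, on which its error exceeds $\varepsilon$ with probability at least $0.9$.*

*If $Q\ge1024n$ and the method makes at most $Q/2048$ queries, the same conclusion holds with the moduli in the given order.*

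Hence the complexity with unknown moduli is $\Theta(Q+nH)$, and with known moduli it is $\Theta(Q)$, whenever the quantity in question exceeds a constant multiple of $n\log n$.

**Theorem 3 (strongly convex problems).** *Suppose that $F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$ for all $w$. Suppose also that $\mu$ and a bound $\Delta\ge F(w_0)-F^*$ are known, with $\Delta\geq2\varepsilon$. Define $Q$ and $H$ with $R^2=4\varepsilon/\mu$. Then restarted UVR reaches accuracy $\varepsilon$ with $O\big((Q+nH+n\log n)\log(\Delta/\varepsilon)\big)$ expected queries.*

For smooth components, $Q$ and $H$ in Theorem 3 do not depend on $\varepsilon$, so the convergence is linear. We do not claim that the logarithmic factor in Theorem 3 is necessary for every list of moduli. All proofs are in Appendix A.

## 6 Results for Particular Problems

For $\sigma_i(t)=L_it^{\nu_i}$ with $0\le\nu_i<1$, formula (3) gives

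$$\Phi_i(q)=\Big(\frac{\bar q_i}q\Big)^{\frac{1+3\nu_i}{1-\nu_i}},\qquad\bar q_i=\Big(\frac{L_iR^{1+\nu_i}}\varepsilon\Big)^{\frac2{1+3\nu_i}} .$$

Here $\bar q_i$ is the classical complexity of minimizing one such function. For $\nu_i=1$, the load is infinite for $q<\bar q_i$ and zero otherwise. Subscripts in parentheses denote decreasing order.

### 6.1 Results with Non-smooth Losses

Let all $\nu_i=0$ and put $Z=R\sum_iL_i/\varepsilon$. Then $\Phi_i(q)=\bar q_i/q$, and (4) gives

$$Q\asymp n+Z^2,\qquad H\asymp\min_{0\le k\le n}\Big\{1+k+\frac R\varepsilon\Big(\sum_{i>k}L_{(i)}^2\Big)^{1/2}\Big\}.$$

Since $\sum_{i>k}L_{(i)}^2\le(\sum_iL_i)^2/k$, we have $H=O(1+Z^{2/3})$. If $Z^{2/3}\le n$, this order is attained by $\lceil Z^{2/3}\rceil$ equal nonzero constants. Otherwise $Z^2$ dominates. So for large $Z$, the worst case over all constants with a given $Z$ is $\Theta(Z^2+nZ^{2/3})$, up to the additive $n\log n$.

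Now take $\sqrt n$ components with $\bar q_i=1$ and let the other constants vanish. Then $Q\asymp n$, $nH\asymp n^{5/4}$ and $nT_u\asymp n^{3/2}$. Learning the sampling rates gains a polynomial factor over the guarantee for equal rates, and still loses a polynomial factor against knowing them.

### 6.2 Results with Smooth and Hölder Smooth Losses

For a common exponent $\nu\in[0,1]$, the minimization in (4) gives

$$Q\asymp n+\bigg(\frac{R^{1+\nu}}\varepsilon\Big(\sum_iL_i^{1/(1+\nu)}\Big)^{1+\nu}\bigg)^{\frac2{1+3\nu}} .$$

If the $L_i$ are equal, then $nH\le Q$. In that case Theorem 2 shows that the leading term of the bound in [25] is optimal, and Theorem 1 attains it without a bounded domain.

For $\nu=1$, the number $H$ is the least $T\ge1$ such that at most $T$ components have $\bar q_i>T$. Easy smooth components therefore add nothing to $H$, unlike those of Section 6.1.

### 6.3 Results with Mixed Losses

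Suppose that one unidentified component is non-smooth, with complexity $\bar q$, and the others are smooth, with complexity $\bar q'\ge1$. Then $Q+nH\asymp\bar q+n\bar q'$, whereas $nT_u\asymp n(\bar q+\bar q')$. UVR finds the non-smooth component by itself and pays for it only once.

For any moduli and any $(q_i)$ feasible in (4), we have $\sum_i\min\{1,\Phi_i(T)\}\le1+\sum_iq_i/T$. Hence $H\le1+\sqrt Q$. The ratio $(Q+nH)/Q$ is therefore $O(\sqrt n)$, and it is bounded once $Q\ge n^2$.

## 7 Conclusion

We have determined the randomized complexity of convex finite sums for arbitrary component moduli, known or unknown, and a single method attains it. The results are theoretical. The absolute constants are very large, we have not tried to reduce them, and we report no experiments. Whether the term $n\log n$ can be lowered, and the exact complexity for arbitrary moduli under strong convexity, are not settled here.

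## Appendix A: Proofs

**Lemma 1 (moduli).** *Let $L>0$ and $J=J_i(L)$.*

*(i) For all $t\ge0$, $\min\{J,Lt\}\le\sigma_i(t)\le\max\{J,Lt\}$.*

*(ii) For all $w,w'$, $f_i(w')-\ell_i[w](w')\le\frac L2\|w'-w\|^2+\frac{J^2}{2L}$.*

*(iii) Every defect of component $i$ is at most $\frac\eta{m_i^2}J_i\big(\frac{m_i^2}{2\eta}\big)^2$.*

*Proof.* The upper bound in (i) is the definition of $J$. The lower bound is trivial if $J=0$. Otherwise, take $J'<J$ and choose $t'$ with $\sigma_i(t')>\max\{J',Lt'\}$. For $t\ge t'$, monotonicity gives $\sigma_i(t)>J'$. For $t<t'$, concavity gives $\sigma_i(t)\ge(t/t')\sigma_i(t')\ge Lt$. Now let $J'\uparrow J$.

By (2), the left side of (ii) is at most $\int_0^{\|w'-w\|}\max\{J,Lt\}\,dt$, which gives (ii).

For (iii), let $\ell$ be a minorant, $h=f_i'(w)-\nabla\ell$ and $w'=w-h/L$. By (ii),

$$0\le(f_i-\ell)(w')\le(f_i-\ell)(w)-\frac{\|h\|^2}{2L}+\frac{J^2}{2L}.$$

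Take $L=m_i^2/(2\eta)$. ∎

**Lemma 2 (the models are minorants).** *Allow $\ell'$ in line 3 of Algorithm 1 to be any minorant of $f_i$. Let $\ell_i^{(k)}$ be the value of $\ell_i$ after iteration $k$. After line 3 of an iteration $k$ in block $0$,*

$$M_i=(B-k^2-2N_i^2)\ell_i^0+2\sum_{l\le k}\alpha_l\ell_i^{(l-1)}+2b_{ik}\ell_i^{(k)} .\tag{5}$$

*In block $j\ge1$, with $k_0=jN_i$,*

$$M_i=(B+k_0^2-b_{ik_0})\hat\ell_i+\sum_{k_0<l\le k}(\alpha_l-N_i)\ell_i^{(l-1)}+b_{ik}\ell_i^{(k)} .\tag{6}$$

*The coefficients are nonnegative and sum to $B+k^2$. Both $\hat\ell_i$ and $\bar\ell_i=M_i/(B+k^2)$ are minorants of $f_i$.*

*Proof.* Both identities follow by induction from lines 1 and 3. We use $b_{ik}=N_i^2$ in block $0$, and $b_{ik}-b_{i,k-1}=N_i\le\alpha_k$ afterwards. Since $B\ge3N_i^2$, all coefficients are nonnegative, and they remain so after $b_{ik}\ell_i^{(k)}$ is subtracted. By induction over the blocks, $\hat\ell_i$ and $\bar\ell_i$ are convex combinations of minorants. ∎

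The next lemma assumes no smoothness. Its difficulty is that a component may be rough at points where it happened not to be queried.

**Lemma 3 (one pass).** *Let $P^*=\min P$, $D^0=\min(\sum_i\ell_i^0+\tilde g)$ and $D^+=\min(\sum_i\bar\ell_i+\tilde g)$. For every $\tau>0$, the output of Algorithm 1 satisfies*

$$\mathbb E\Big[\mathbf 1\Big\{\sum_im_i\delta_i\le\tau\Big\}\big(P(x^+)-D^+\big)\Big]\le\frac{P^*-D^0}{2500}+201\kappa\tau .$$

*Proof.* In Steps 1 and 2 we fix a component and omit its index from most symbols. Consider its block $j$, and put $k_0=jN_i$ and $\bar j=\max\{j,1\}$. Let $s^\circ=\nabla\ell^0$ if $j=0$, and $s^\circ=f'(\tilde w)$ otherwise. For a minorant $\ell$ of $f$, put

$$\rho(\ell)=\frac\eta{m_i^2}\|\nabla\ell-s^\circ\|^2,\qquad e(\ell)=f(\tilde w)-\ell(\tilde w)\ge0\quad(j\ge1).$$

*Step 1: a surrogate for the component.* With maxima taken over all minorants of $f$, define

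$$\chi(u)=\begin{cases}\max_\ell\big\{\tfrac32\ell(u)-\tfrac12\ell^0(u)-\tfrac1{12}\rho(\ell)\big\},&j=0,\\[3pt]\max_\ell\big\{\ell(u)-\tfrac j{12}\big(e(\ell)+\rho(\ell)\big)\big\},&j\ge1.\end{cases}$$

The maxima are attained. Indeed, after the intercept is optimized, each objective is upper semicontinuous and strongly concave in the slope.

We claim that

$$\theta_k\ell(u_k)-(\theta_k-1)\ell^0(u_k)\ge\chi(u_k)+\tfrac{\bar j}{12}\big(\rho(\ell)-\delta\big)\tag{7}$$

holds in each of two cases:

- (a) $\ell$ is the tangent that line 3 would obtain, and $\delta$ is its recorded defect;
- (b) $\ell$ attains the maximum in $\chi(u_k)$, and $\delta=0$.

Let $j\ge1$. The tangent at $(j\tilde w+12u_k)/(j+12)$ maximizes $\ell(u_k)+\frac j{12}\ell(\tilde w)$ over all minorants. So in case (a), $\chi(u_k)\le\ell(u_k)-\frac j{12}e(\ell)$, and $e(\ell)\ge\rho(\ell)-\delta$. Case (b) follows from $e\ge0$.

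Let $j=0$. In case (a), $\chi(u_k)\le\frac32f(u_k)-\frac12\ell^0(u_k)$. So the left side of (7) exceeds $\chi(u_k)$ by at least $\frac12(f-\ell^0)(u_k)\ge\frac12\max\{0,\rho(\ell)-\delta\}$. In case (b), the excess equals $\frac12(\ell-\ell^0)(u_k)+\frac1{12}\rho(\ell)$. Comparing $\ell$ with the candidate $\ell^0$ shows that $(\ell-\ell^0)(u_k)\ge0$. This proves (7).

Next, let

$$U=k_0^2f(\tilde w)+\sum_{k_0<l\le k}\alpha_l\chi(u_l),$$

where the first term is absent for $j=0$. We have $k_0^2\tilde w+\sum_{k_0<l\le k}\alpha_lu_l=k^2\bar w_k$. For $j\ge1$ we also have $\frac j{12}(k^2-k_0^2)\le k_0^2/4$. Using one fixed minorant $\ell$ as the candidate in every $\chi(u_l)$ gives

$$U\ge\begin{cases}k^2\big[\tfrac32\ell(\bar w_k)-\tfrac12\ell^0(\bar w_k)-\tfrac1{12}\rho(\ell)\big],&j=0,\\[3pt]k^2\ell(\bar w_k)+\tfrac{k_0^2}4\big(3e(\ell)-\rho(\ell)\big),&j\ge1.\end{cases}\tag{8}$$

At the end of the block, apply (8) to the tangent $\ell^+=\ell_i[\bar w_k]$, with recorded defect $\delta$. For $j=0$, use $(f-\ell^0)(\bar w_k)\ge\rho(\ell^+)-\delta$. For $j\ge1$, use $e(\ell^+)\ge\rho(\ell^+)-\delta$ and $k\le2k_0$. In both cases,

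$$U\ge k^2\big[f(\bar w_k)+\tfrac18\rho(\ell^+)-\delta\big].\tag{9}$$

*Step 2: a reserve for old table entries.* Write $j_k$ for the block containing iteration $k$. Imagine that the draws continue forever, and let $k'>k$ be the next iteration at which the component is drawn. Define the deterministic numbers

$$\omega_k=\frac2\kappa\,\mathbb E\big[\bar j_{k'}\,b_{k'}\,2^{\,j_{k'}-j_k}\big],\qquad\omega_k^-=\frac2\kappa\bar j_k\alpha_k+(1-p_k)\omega_k .$$

Conditioning on the next draw shows that $\omega_{k+1}^-=\omega_k/2$ if a block ends at $k$, and $\omega_{k+1}^-=\omega_k$ otherwise.

The probabilities $p_k$ in block $j$ sum to at least $(2j+1)/(j+1)\ge1$. So $\Pr(j_{k'}=j_k+r)\le\mathrm e^{1-r}$. On that event, $\bar j_{k'}b_{k'}\le(j_k+r+1)^2N_i^2\le4(r+1)^2\bar j_kb_k$. Moreover, $\bar j_kb_k$ is nondecreasing in $k$, and $8\mathrm e\sum_{r\ge0}(r+1)^2(2/\mathrm e)^r<2100$. Therefore

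$$\frac2\kappa\bar j_kb_k\le\omega_k\le\frac{2100}\kappa\bar j_kb_k\le\Big(\frac1{12}-\frac1\kappa\Big)\bar j_kb_k .\tag{10}$$

Let $\delta^\circ=\operatorname{def}_i(\hat\ell,\tilde w)$ for $j\ge1$, and $\delta^\circ=0$ for $j=0$. After line 3 of iteration $k$, the reserve is

$$V=\frac{k_0^2}4\delta^\circ+\frac{\bar j}\kappa\sum_{k_0<l\le k}\alpha_l\rho(\ell^{(l-1)})+\omega_k\rho(\ell^{(k)}).$$

Just before iteration $k$, define $U$ and $V$ for the block containing $k$. The sums then stop at $k-1$, and the last term of $V$ is $\omega_k^-\rho(\ell^{(k-1)})$.

We claim that after line 3, whichever minorants were put in the table,

$$U+V\ge k^2\bar\ell(\bar w_k).\tag{11}$$

Put $W=\sum_{k_0<l\le k}\alpha_l\rho(\ell^{(l-1)})+b_k\rho(\ell^{(k)})$. By (10), $V\ge k_0^2\delta^\circ/4+\bar jW/\kappa$.

For $j=0$, applying (8) to $\frac23\bar\ell+\frac13\ell^0$ gives $U\ge k^2\bar\ell(\bar w_k)-k^2\rho(\bar\ell)/27$. By (5) and convexity, $\rho(\bar\ell)\le2W/B$. Since $k^2/B\le\kappa^{-2}$, (11) follows.

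For $j\ge1$, the function $\rho-3e$ is convex in $\ell$. It is at most $\rho$ on all minorants, and at most $\delta^\circ$ at $\hat\ell$. By (6), $(\rho-3e)(\bar\ell)\le\delta^\circ+W/(B+k^2)$. Also $k_0^2/(B+k^2)\le j^2/(\kappa^2+j^2)\le j/\kappa$. Now (8) gives (11).

*Step 3: a nonnegative potential.* Let $\Psi=\sum_iM_i+(B+k^2)\tilde g$, and define

$$\Gamma=\sum_i(U_i+V_i)+\sum_{l\le k}\alpha_l\tilde g(u_l)+BP^*-\min\Psi .$$

Initially $\Gamma=B(P^*-D^0)$. By Lemma 2,

$$\min\Psi=(B+k^2)\min\Big(\sum_i\bar\ell_i+\tilde g\Big)\le BP^*+k^2\Big(\sum_i\bar\ell_i+\tilde g\Big)(\bar w_k).$$

So (11) and the convexity of $\tilde g$ show that $\Gamma\ge0$ after line 3, whichever minorants were used.

All blocks end at iteration $K$. After the last execution of line 4 we have $U_i=K^2f_i(x^+)$ and $V_i\ge0$. Since $D^+\le P^*$,

$$\Gamma_{\rm end}\ge K^2\big(P(x^+)-D^+\big).\tag{12}$$

*Step 4: lines 1 to 3.* Call the run *alive* as long as $\sum_im_i\delta_i\le\tau$, where $\delta_i$ is the largest defect recorded so far for $i$. Condition on a history that is alive before iteration $k$. For each $i$, choose a pair $(\ell_i',\delta_i')$ as follows:

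- If the run would still be alive after drawing $i$ in line 3, take the pair of case (a) in (7).
- Otherwise, take the pair of case (b).

Consider the modified iteration that uses $\ell_i'$ when $i$ is drawn. After line 1, the function $\Psi$ is $(B/\eta)$-strongly convex with minimizer $u_k$. Adding $\theta b(\ell_i'-\ell_i)$ therefore changes its minimum by at least

$$\theta b(\ell_i'-\ell_i)(u_k)-\frac{\eta\theta^2b^2}{2B}\|\nabla\ell_i'-\nabla\ell_i\|^2\ \ge\ \theta b(\ell_i'-\ell_i)(u_k)-\frac{\bar jb}\kappa\big(\rho(\ell_i')+\rho(\ell_i)\big).$$

Here $\theta,b,\bar j,\rho$ belong to component $i$. We used $\theta\le2$, $b\le2\bar jN_i^2$ and $\kappa\ge8$. Since $p_{ik}b_{ik}=\alpha_k$, the expected change of $\min\Psi$ over lines 1 to 3 is at least

$$\alpha_k\tilde g(u_k)+\alpha_k\sum_i\Big[\theta\ell_i'(u_k)-(\theta-1)\ell_i^0(u_k)-\frac{\bar j}\kappa\big(\rho(\ell_i')+\rho(\ell_i)\big)\Big].$$

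The change of $U_i$ is $\alpha_k\chi_i(u_k)$. By the definition of $\omega_k^-$, the expected change of $V_i$ is $p_{ik}\omega_{ik}\rho(\ell_i')-\bar j\alpha_k\rho(\ell_i)/\kappa$.

The terms in $\rho(\ell_i)$ cancel. By (10), the terms in $\rho(\ell_i')$ have total coefficient at most $\bar j\alpha_k/12$. By (7), the expected change of $\Gamma$ is thus at most

$$\sum_i\frac{\bar j\alpha_k}{12}\delta_i'\le K^2\sum_ip_{ik}\delta_i',$$

because $\bar jb_{ik}\le K^2$.

On the outcomes where the real run stays alive, the modified iteration is the real one. On the other outcomes, the modified $\Gamma$ is nonnegative by Step 3, and $\delta_i'=0$. Hence, for the real run,

$$\mathbb E[\mathbf 1_{\rm alive}\Gamma_{\rm after}]\le\Gamma_{\rm before}+K^2\,\mathbb E[\mathbf 1_{\rm alive}\,\delta],$$

where $\delta$ is the defect recorded in line 3, or $0$ if no index is drawn.

*Step 5: line 4.* Suppose a block of component $i$ ends at $k$. The new value of $U_i+V_i$ is

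$$k^2f_i(\bar w_k)+\frac{k^2}4\delta^\circ_{\rm new}+\frac{\omega_{ik}}2\rho_{\rm new}(\ell_i),$$

and $\rho_{\rm new}(\ell_i)\le2\rho(\ell_i)+2\rho(\ell^+)$. By (10), $\omega_{ik}\le k^2/12$. Comparing with (9) shows that $U_i+V_i$ increases by at most $K^2$ times the sum of the two defects recorded in line 4. If the run dies in line 4, then $\mathbf 1_{\rm alive}\Gamma$ falls from a nonnegative value to zero.

*Step 6: conclusion.* Let $X$ be the sum of all recorded defects after which the run was still alive. Steps 4 and 5 give

$$\mathbb E[\mathbf 1_{\rm alive}\Gamma_{\rm end}]\le B(P^*-D^0)+K^2\,\mathbb EX .$$

Component $i$ has $50\kappa m_i$ blocks, so line 4 contributes at most $100\kappa\tau$ to $X$.

A defect in line 3 is at most the previous value of $\delta_i$ plus the increase of $\delta_i$. The increases total at most $\tau$. The previous values contribute at most $\sum_ip_{ik}\delta_i\le2\tau/N$ per iteration in expectation, so at most $100\kappa\tau$ in total.

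Thus $\mathbb EX\le201\kappa\tau$. The lemma follows from (12) and $B/K^2=1/2500$. ∎

**Lemma 4 (outer loop).** *In every run of Algorithm 2, whenever $A>0$,*

$$F(x)-F^*\le\frac\varepsilon2+\frac{R^2}{2A}.$$

*Proof.* The vector $v^+$ is a subgradient of $\sum_i\bar\ell_i+g$ at $u$. Hence $\Lambda^+\le\sum_i\bar\ell_i+g\le F$ and $D(\Lambda^+)=D^+$.

Start with $\psi=\frac12\|\cdot-w_0\|^2$. At each acceptance, add $a\Lambda^+$ to $\psi$ in Option I, and add $a\big(\Lambda^++\gamma(\Lambda^+-\Lambda)\big)$ in Option II. Then $z=\arg\min\psi$ at all times.

Let $a_-$ and $\eta_-$ belong to the latest accepted epoch. We have $\eta\le2\eta_-$, $\eta_-A=a_-^2$ and $\eta_-\le a_-$. So $a^2\le2a_-^2+2a_-a$, which gives $a\le3a_-$. The weight $\gamma a$ removed from $\Lambda$ is therefore less than the weight it had received. It follows that

$$\psi\le AF+\tfrac12\|\cdot-w_0\|^2 .\tag{13}$$

Put $e=F(x)-\Lambda(x)\ge0$ and $e^+=F(x^+)-\Lambda^+(x^+)$. We prove by induction that

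$$\min\psi\ge A\big(F(x)+e-\tfrac\varepsilon2\big)+\tfrac18a_-^2\|v\|^2 .\tag{14}$$

The lemma then follows by evaluating (13) at $w^*$.

In Option I we have $a=\eta$, $\mathrm{gap}=e^+$ and $\min\psi^+=a\big(F(x^+)-e^++\frac\eta2\|v^+\|^2\big)$. The test gives $2e^+\le\frac\eta4\|v^+\|^2+\frac\varepsilon2$, which proves (14).

In Option II, every affine $\Lambda'$ satisfies

$$a\Lambda'(z)-\tfrac{a^2}2\|\nabla\Lambda'\|^2=A^+D(\Lambda')-A\Lambda'(x).$$

Combine this with the identity

$$\|v^++\gamma(v^+-v)\|^2=(1+\gamma)\|v^+\|^2-\gamma\|v\|^2+\gamma(1+\gamma)\|v^+-v\|^2$$

and with $\Lambda^+(x)\le F(x)$. We obtain

$$\min\psi^+-\min\psi\ge A^+\big[D^++\gamma(D^+-D(\Lambda))\big]-AF(x)-\gamma Ae-\gamma(1+\gamma)a^2\big(\|v^+\|^2+\|v\|^2\big).$$

By the test, the bracket is at least $D^++2\,\mathrm{gap}-2\zeta$. Moreover,

$$D^++2\,\mathrm{gap}=F(x^+)+e^++\frac{\|x^+-y\|^2+\|x^+-y+\eta v^+\|^2}{2\eta}\ge F(x^+)+e^++\frac\eta4\|v^+\|^2 .$$

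Now add (14), and use $2A^+\zeta=\varepsilon a/2$, $\eta A^+=a^2$, $a\le3a_-$ and $9\gamma(1+\gamma)\le\frac18$. This gives (14) for the new state. ∎

### Proof of Theorem 1

The accuracy claim is Lemma 4. Choose $q_i\ge1$ with $\sum_i\Phi_i(q_i)\le1$ and $\sum_iq_i\le2Q$. Put

$$T=2H+\frac{40Q}n,\qquad\beta^*=(416000\kappa)^{-2},\qquad\eta^*=\frac{\beta^*R^2}{\varepsilon T^2}.$$

Since $T>H$, we have $\sum_i\min\{1,\Phi_i(T)\}\le T$. From $a^2=\eta A^+$,

$$\tfrac12\sqrt\eta\le\sqrt{A^+}-\sqrt A\le\sqrt\eta .\tag{15}$$

Call an epoch *short* if $\eta\le\eta^*$. Call an Option II epoch *rough* if $\sum_im_i\delta_i>\tau$, where $\tau=\zeta/(2600\kappa)$. Suppose that $S^*>S$, so that $A<R^2/\varepsilon$ throughout the first $S$ epochs. We count the short rejected epochs among them in three groups.

*Option I epochs.* Apply Lemma 1(ii) with $L_i'=2\varepsilon q_i^2/R^2$. By (3),

$$\sum_i\frac{J_i(L_i')^2}{2L_i'}\le\sum_i\frac{\varepsilon\Phi_i(q_i)}{4q_i}\le\frac\varepsilon4=\zeta .$$

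So $\mathrm{gap}\le\frac12\eta^2\|v^+\|^2\sum_iL_i'+\zeta$, where $\sum_iL_i'\le\varepsilon n^2T^2/R^2$. The test is therefore passed once $\eta\le\eta^*/n^2$. Since $\eta$ is only halved while $A=0$, this group has at most $1+2\log_2n$ epochs.

*Option II epochs that are not rough.* We have $D^+\ge P^*-\mathrm{gap}$. Hence rejection implies

$$\tfrac{201}{200}\,\mathrm{gap}>\tfrac1{200}\big(P^*-D(\Lambda)\big)+\zeta .$$

Also $D(\Lambda)\le D^0$, because $\Lambda\le\sum_i\ell_i^0+g$. By Lemma 3 and Markov's inequality, the conditional probability that an epoch is rejected without being rough is at most

$$\tfrac{201}{200}\max\big\{\tfrac{200}{2500},\tfrac{201}{2600}\big\}<\tfrac1{10}.$$

By the Azuma–Hoeffding inequality, there are at most $S/5$ such epochs outside an event of probability $e^{-S/50}$.

*Short rough epochs.* Write $\eta=\beta R^2/(\varepsilon T^2)$ with $\beta\le\beta^*$. By (15), $\sqrt{A^+}\le2R/\sqrt\varepsilon$, so

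$$\zeta=\frac\varepsilon4\sqrt{\frac\eta{A^+}}\ge\frac{\varepsilon\sqrt\beta}{8T}.$$

Since $m_i^2/(2\eta)\ge\varepsilon(m_iT)^2/R^2$, Lemma 1(iii) and (3) give $m_i\delta_i\le\frac{\beta\varepsilon}T\Phi_i(m_iT)$. Thus

$$\frac{m_i\delta_i}\tau\le20800\,\kappa\sqrt\beta\;\Phi_i(m_iT)\le\frac{\Phi_i(m_iT)}{20}.\tag{16}$$

A short rough epoch distributes exactly one unit of credit. By (16), component $i$ receives at most $\min\{1,\Phi_i(m_iT)/20\}$ of it. We bound the total of these payments.

- Payments with $m_iT\ge q_i$ total at most $\frac1{20}\sum_i\Phi_i(q_i)\le\frac1{20}$ per epoch.
- A payment with $m_iT<q_i$ is made while $c_i<Sq_i/(nT)$. So the payments of this kind to $i$, apart from the last, total at most $Sq_i/(nT)$. The last is at most $\min\{1,\Phi_i(T)\}$. Summing over $i$ gives at most $S/20+T$.

Hence there are at most $T+S/10$ short rough epochs.

*Counting all epochs.* Outside the exceptional event, the number of short rejected epochs is

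$$S_-\le0.3S+T+1+2\log_2n .$$

Let $S_+$ be the number of accepted epochs with $\eta>\eta^*/2$. By (15), $S_+\sqrt{\eta^*/8}\le R/\sqrt\varepsilon$, so $S_+=O(T)$.

The quantity $\log_2\eta$ moves by $\pm1$ in each epoch. Let $Y$ be the distance from its initial level to the highest level with $\eta\le\eta^*$. Then $Y=O(T+|\log(R_0/R)|)$.

Above that level, the upward moves are the $S_+$ epochs just counted. Below it, the downward moves are the $S_-$ short rejections. Every other move undoes one of these, except for at most $Y$ moves that cover the initial distance. Therefore

$$S\le2S_++2S_-+Y\le0.6S+O\big(T+\log n+|\log(R_0/R)|\big).$$

For a large enough $C$, this contradicts the assumed lower bound on $S$. So $\Pr(S^*>S)\le e^{-S/50}$. Each epoch makes $O(n)$ queries, and summing the tail gives the bound in expectation.

*Known moduli.* Take $T=40Q/n$, and let $m_i$ be the least power of two with $m_i\ge1+nq_i/\sum_jq_j$. Then $m_iT\ge q_i$ for all $i$, so (16) shows that no short epoch is rough. The rest of the proof is unchanged. ∎

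### Proof of Theorem 2

*Chains.* An instance consists of chains $r$ with integer lengths $T_r\ge1$ and shares $\lambda_r>0$, where $\sum_r\lambda_r=1$. Let $\{v_{rj}:1\le j\le T_r\}$, over all $r$, be a uniformly random orthonormal system. Put

$$h_r=R\sqrt{\lambda_r/T_r},\qquad\xi_r=\frac{h_r}{12T_r},\qquad G_r=\frac{8\varepsilon\lambda_r}{h_r}.$$

Write $x_{rj}=\langle v_{rj},w\rangle$ and $x_{r0}=h_r$. Let $\operatorname{env}_\xi\phi(w)=\min_{w'}\{\phi(w')+\|w'-w\|^2/(2\xi)\}$ be the Moreau envelope. A chain is realized in one of two ways.

- A *whole* chain is the single component $G_r\operatorname{env}_{\xi_r}\phi_r$, where
$$\phi_r(w)=\max\Big\{0,\ \max_{j\le T_r}\,(h_r-x_{rj}-4j\xi_r)\Big\}.$$
This component owns all positions of the chain.
- A *split* chain consists of $T_r$ components. The owner of position $j$ is $G_r\varphi_r(x_{r,j-1}-x_{rj}-2\xi_r)$, where $\varphi_r$ is the envelope, with parameter $\xi_r$, of $t\mapsto\max\{t,0\}$.

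The remaining components are zero. All components are convex and nonnegative. They vanish at $w^*=\sum_{r,j}h_rv_{rj}$, which has norm $R$. Thus $F^*=0$.

In both realizations, the gradients of a component at two points at distance $t$ differ by at most

$$\min\Big\{\sqrt2G_r,\frac{2G_r}{\xi_r}t\Big\}=\min\Big\{\frac\varepsilon R\sqrt{128\lambda_rT_r},\ \frac{192\varepsilon T_r^2}{R^2}\,t\Big\}.$$

By (3) and Lemma 1(i), such a component has modulus $\sigma_i$ provided that

$$\Phi_i(256T_r)\ge\lambda_r/2 .\tag{17}$$

*Vectors are found in order.* Fix the random seed of the method, and run it against the following simulated oracle. Chain $r$ has a counter $k_r$, initially $0$. If the queried component owns position $k_r+1$, the counter increases by one and the vector at that position is *revealed*. The answer is then computed with all terms of index $j>k_r$ deleted.

The simulated answers depend only on revealed vectors. Given the owners and the past, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-\sum_rT_r$. Queries have norm at most $R$, and we may assume the same of the output. By Chebyshev's inequality and a union bound, for large $d$ the following event has probability at least $0.96$: every query point, and the output, satisfies $|x_{rj}|\le\xi_r$ for all vectors that were unrevealed when the point was chosen.

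On this event the simulated answers are the true ones. To see this, let $k$ be the counter before a query.

- In a split chain, a term with $j\ge k+2$ has a nonpositive argument. Its value and gradient are zero.
- In a whole chain, the maximum is $1$-Lipschitz with or without the deleted terms. So the value and gradient of the envelope depend only on the ball of radius $\xi_r$ around the query. On that ball $|x_{rj}|\le2\xi_r$ for $j>k$, so term $k+1$ dominates all later terms.

Call a chain *unfinished* if $k_r<T_r$ at the end. On the same event, the output then has $|x_{rT_r}|\le\xi_r$. An unfinished whole chain contributes at least $G_r(h_r-2\xi_r-4T_r\xi_r)$ to $F$. Since $\varphi_r(t)\ge t-\xi_r/2$, an unfinished split chain contributes at least $G_r(h_r-\xi_r-\frac52T_r\xi_r)$. Both amounts are at least $G_rh_r/2=4\varepsilon\lambda_r$.

So the error is at least $2\varepsilon$ whenever the unfinished chains have total share at least $1/2$.

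*The bound $\Omega(Q)$.* Suppose $Q\ge1024n$. Let $T_i$ be the largest positive integer with $\Phi_i(256T_i)\ge512T_i/Q$, or $0$ if there is none.

The numbers $q_i=256(T_i+1)$ satisfy $\Phi_i(q_i)<2q_i/Q$. If their sum were at most $Q/2$, they would be feasible in (4), which is impossible. Hence

$$T_{\rm tot}=\sum_iT_i>\frac Q{512}-n\ge\frac Q{1024}.$$

For each $i$ with $T_i\ge1$, let $f_i$ be a whole chain with length $T_i$ and share $\lambda_i=T_i/T_{\rm tot}$. Then (17) holds.

After at most $Q/2048\le T_{\rm tot}/2$ queries, the finished chains have total length at most $T_{\rm tot}/2$. Their total share is thus at most $1/2$, and the error exceeds $\varepsilon$ with probability at least $0.96$. No permutation was used.

*The bound $\Omega(nH)$.* Suppose $H>256$. Let $T$ be the largest integer with $256T<H$, so that $T\ge H/512$. Put $\pi_i=\min\{1,\Phi_i(256T)\}$, and number the moduli so that $\pi_1\ge\dots\ge\pi_n$. By (4), $\sum_i\pi_i>256T$, and in particular $n>256T$.

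With $r_0=\lfloor n/(2T)\rfloor$ we have $n/2<(r_0+1)T\le n$. Therefore

$$\sum_{r\le r_0}\pi_{rT}\ge\frac1T\sum_{T<i\le(r_0+1)T}\pi_i\ge\frac1T\Big(\frac12\sum_i\pi_i-T\Big)\ge1 .$$

Choose shares $0\le\lambda_r\le\pi_{rT}$ with sum one, and discard those equal to zero. Use split chains of length $T$, and assign modulus number $(r-1)T+j$ to position $(r,j)$. Then (17) holds. Finally, permute the $n$ components uniformly at random.

Fix a position. Condition on the vectors and on the owners of all other positions. There are at most $n/2$ positions, so the owner of this one is uniform on at least $n/2$ indices. Until the position is revealed, the simulated answers do not depend on its owner. Hence the probability that it is revealed within $n/200$ queries of becoming next in its chain is at most $1/100$.

If a chain is finished within $nT/400$ queries, at least half of its positions were revealed that quickly. By Markov's inequality, this has probability at most $1/50$. Applying Markov's inequality again, the finished chains have total share above $1/2$ with probability at most $1/25$. So with at most $nH/204800\le nT/400$ queries, the error exceeds $\varepsilon$ with probability at least $0.92$.

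*Combining the bounds.* If $Q+nH\ge2048n$, the larger of $Q$ and $nH$ is at least $1024n$ and at least half of the sum. The corresponding construction therefore defeats $10^{-6}(Q+nH)$ queries. Averaging over the seed and the random instance yields a fixed instance with the stated failure probability. ∎

### Proof of Theorem 3

Run UVR with targets $\varepsilon'=2^l\varepsilon$ for $l=\lceil\log_2(\Delta/\varepsilon)\rceil-1,\dots,0$. Start each run at the previous output, take $R_0^2=4\varepsilon'/\mu$, and stop when $A\ge4/\mu$.

By induction, each run starts with error at most $2\varepsilon'$, and hence within distance $R_0$ of a minimizer. By Lemma 4, it ends with error at most $\varepsilon'$.

The loads of this run are $4J_i(\mu q^2/4)^2/(\mu\varepsilon'q)$, which are at most those of the last run. By Theorem 1, each run therefore takes $O(Q+nH+n\log n)$ expected queries. ∎
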